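# A Short Proof of Rapid Mixing for Bayesian Reward and Constraint Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for learning rewards and constraints from demonstrations depend on Markov chain sampling. Papadimitriou, Anwar & Brown (2022) give an $O(N^2\log 1/\epsilon)$ mixing bound for Bayesian inverse reinforcement learning with $N$ states, a Boltzmann likelihood and rewards of size $O(1/N)$. Their argument rests on the theory of nearly log-concave sampling. We give an elementary proof in three steps: *(1)* the likelihood varies by at most a constant factor, *(2)* the sampler therefore contracts variance at a constant fraction of the rate of its proposal walk, and *(3)* that walk is diagonalized by cosines. The resulting bound is $O(N^2+N\log 1/\epsilon)$ from any start and $O(N\log 1/\epsilon)$ from a uniform start. The same argument covers their constraint inference algorithm, BICRL, once a parity obstruction is removed.

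## 1 Introduction

*Inverse Reinforcement Learning* (IRL) seeks a reward function that explains the behavior of an expert. Many rewards fit the same demonstrations, so Bayesian IRL (Ramachandran & Amir, 2007) keeps a posterior over them and explores it with a Metropolis chain called PolicyWalk. *Bayesian Inverse Constraint Reinforcement Learning* (BICRL) does the same for unknown constraints (Papadimitriou et al., 2022). Each step of either chain solves a planning problem, which makes the number of steps important.

Prior work bounds this number through the geometry of the posterior. For their Theorem D.3, Papadimitriou et al. (2022) derive Lipschitz estimates for the value function and the log-likelihood, using a lemma of Barreto et al. (2017). They then obtain approximate log-concavity by comparing optimal policies with fixed ones. Finally they invoke the sampling theorem of Applegate & Kannan (1991), which rests on conductance and an isoperimetric inequality.

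In this work we show that none of these steps is needed. The only fact we use about the decision process is $|Q^*|\le R_{\max}/(1-\gamma)$. Under the hypotheses of the theorem, this already puts the posterior within a constant factor of the prior. The law of total variance and the Cauchy–Schwarz inequality then reduce the problem to the simple random walk on a grid. The whole proof is in Section 3.3, and it invokes no mixing theorem.

## 2 Related Work

**Mixing in Bayesian IRL:** The $O(N^2\log 1/\epsilon)$ bound first appears in Ramachandran & Amir (2007), whose analysis omits the reward-dependent normalization of the likelihood. Papadimitriou et al. (2022) restore the normalization and keep the same strategy. We know of no other proof. The normalization produces additive terms $\log|A|$ and $N\log|A|$, which are dropped in their Eqs. (38) and (53). In our argument $|A|$ cancels exactly.

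**Comparison of Markov Chains:** The comparison principle we use is known. Stability under a bounded change of measure is due to Holley & Stroock (1987), and comparison of chains was developed by Diaconis & Saloff-Coste (1993). Tracking the variance lost in one step, which needs neither reversibility nor laziness, goes back to Mihail (1989) and Fill (1991); see Dyer et al. (2006). The variance estimate in our Lemma 3.2 is a version of Theorem 3.11 of Raginsky (2016), and we prove it by the same idea.

**Bounded Likelihoods:** Closest in spirit is Vollmer (2015), who transfers a spectral gap from a prior-reversible proposal to a lazy Metropolis chain when the likelihood is bounded. Kim & Rao (2026) give explicit Holley–Stroock bounds of this kind and treat some unbounded perturbations. Our contribution is to observe that the rapid mixing theorem for Bayesian IRL lies entirely in the bounded case, and to carry out the comparison for PolicyWalk and BICRL.

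## 3 Theoretical Analysis

### 3.1 Preliminaries

Consider a Markov Decision Process (MDP) $(S,A,T,\gamma)$ with $|S|=N$ and demonstrations $D=((s_i,a_i))_{i=1}^m$. The Boltzmann likelihood of a reward function $R$ is

$$
\mathcal L(R)=\prod_{i=1}^m\frac{e^{\beta Q_R^*(s_i,a_i)}}{\sum_{b\in A}e^{\beta Q_R^*(s_i,b)}},\tag{1}
$$

where $Q_R^*$ is the optimal action-value function. All candidate rewards satisfy $\|R\|_\infty\le R_{\max}$. We write $u$ for the uniform prior on the candidates and $\mu\propto\mathcal L\,u$ for the posterior.

A *Metropolis step* from $x$ draws $y$ from a symmetric proposal kernel $K(x,\cdot)$ and accepts it with probability $\min\{1,\mathcal L(y)/\mathcal L(x)\}$. A move outside the support of the prior counts as proposing $x$ itself. The proposal preserves $u$. The step preserves $\mu$, because $\min\{\mathcal L(x),\mathcal L(y)\}\,u(dx)K(x,dy)$ is symmetric.

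PolicyWalk repeats this step on the grid $(\delta\mathbb Z\cap[-R_{\max},R_{\max}])^N$. Its proposal adds $\pm\delta$, with a fair sign, to a uniformly chosen coordinate. Let $k\le 1+2R_{\max}/\delta$ be the number of grid points per coordinate.

Inequalities between measures are meant setwise, and those between kernels are meant for every starting point. We write $Kg(x)=\int g(y)K(x,dy)$. Error is measured in total variation, and $0<\epsilon\le 1/2$.

### 3.2 Problem Statement

Theorem D.3 of Papadimitriou et al. (2022) asserts that if $R_{\max}=O(1/N)$ and $|A|=O(1)$, then Bayesian IRL samples $\mu$ to within $\epsilon$ in $O(N^2\log 1/\epsilon)$ steps. As there, $\beta$ and $\gamma$ are constants. Two quantities are implicit in that statement.

* **Number of demonstrations.** Their Eqs. (41) and (52) take $m\le N$. We allow $m=O(N)$, which is automatic if $|A|=O(1)$ and no pair is repeated.
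* **Step size.** No value of $\delta$ is prescribed. A fixed $\delta$, a $\delta$ proportional to $R_{\max}$, and the reciprocal of their Lipschitz constant $3N\beta/(1-\gamma)$ all give $k=O(1)$.

We prove an explicit bound for every $m$ and $k$. Appendix A.1 shows that any valid bound must depend on both.

### 3.3 Rapid Mixing for Bayesian IRL

We need two lemmas. The first says that the data change the prior by at most the factor

$$
B=\exp\left(\frac{4\beta mR_{\max}}{1-\gamma}\right).
$$

**Lemma 3.1.** *There is $c\ge 1/B$ with $cu\le\mu\le Bcu$. Every Metropolis step $M$ with proposal $K$ satisfies $M\ge K/B$.*

*Proof.* Since $|Q_R^*|\le R_{\max}/(1-\gamma)$, each factor of (1) lies between $e^{-2\beta R_{\max}/(1-\gamma)}/|A|$ and $e^{2\beta R_{\max}/(1-\gamma)}/|A|$. Hence $\sup\mathcal L\le B\inf\mathcal L$, and every proposal is accepted with probability at least $1/B$. With $c=\inf d\mu/du$ we also get $cu\le\mu\le Bcu$, and comparing total masses gives $Bc\ge1$. $\square$

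The second transfers convergence from the proposal walk to the sampler.

**Lemma 3.2.** *Let $K$ and $M$ be Markov kernels preserving $u$ and $\mu$ respectively, and let $\theta,\lambda\in(0,1]$. Suppose that $M\ge\theta K$ and*

$$
\operatorname{Var}_u(Kg)\le(1-\lambda)\operatorname{Var}_u(g)\quad\text{for all bounded }g.\tag{2}
$$

*If the initial law satisfies $\nu\le W\mu$, then $\nu M^t$ is within $\epsilon$ of $\mu$ for all $t\ge\frac{B}{\theta\lambda}\log\frac{W}{\epsilon^2}$.*

*Proof.* For probability measures $p\ge bp'$ we have $\operatorname{Var}_p(g)\ge b\operatorname{Var}_{p'}(g)$, because $\operatorname{Var}_p(g)=\min_z\int(g-z)^2dp$. Combining this with Lemma 3.1 and the law of total variance,

$$
\begin{aligned}
\operatorname{Var}_\mu(g)-\operatorname{Var}_\mu(Mg)
&=\int\operatorname{Var}_{M(x,\cdot)}(g)\,\mu(dx)
\;\ge\; c\theta\int\operatorname{Var}_{K(x,\cdot)}(g)\,u(dx)\\
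&=c\theta\big(\operatorname{Var}_u(g)-\operatorname{Var}_u(Kg)\big)
\;\ge\; c\theta\lambda\operatorname{Var}_u(g)
\;\ge\;\frac{\theta\lambda}{B}\operatorname{Var}_\mu(g).
\end{aligned}
$$

Iterating gives $\operatorname{Var}_\mu(M^t\mathbf 1_E)\le e^{-t\theta\lambda/B}$ for every event $E$. The density $h=d\nu/d\mu$ has $\int h^2d\mu\le W$, so by Cauchy–Schwarz,

$$
|\nu M^t(E)-\mu(E)|^2=\left|\int h\,\big(M^t\mathbf 1_E-\mu(E)\big)\,d\mu\right|^2\le We^{-t\theta\lambda/B}\le\epsilon^2.\qquad\square
$$

**Theorem 3.3.** *PolicyWalk is within $\epsilon$ of $\mu$ after any number of steps*

$$
t\ge B^2Nk^2\log\frac{W}{\epsilon^2},\tag{3}
$$

*where $W=Bk^N$ for an arbitrary start and $W=B$ for a uniform start. In particular, suppose that $R_{\max}=O(1/N)$, $m=O(N)$ and $k=O(1)$. Then $O(N^2+N\log 1/\epsilon)$ steps, and hence $O(N^2\log 1/\epsilon)$ steps, suffice from any start. From a uniform start, $O(N\log 1/\epsilon)$ steps suffice.*

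*Proof.* Identify the grid with $\{1,\dots,k\}^N$. For $0\le j<k$ let $\phi_j(x)=\cos(\pi j(x-\tfrac12)/k)$. Then

$$
\tfrac12\big(\phi_j(x-1)+\phi_j(x+1)\big)=\cos(\pi j/k)\,\phi_j(x),\qquad \phi_j(0)=\phi_j(1),\qquad\phi_j(k+1)=\phi_j(k).
$$

So the $\phi_j$ are eigenfunctions of the symmetric one-coordinate proposal, including at the boundary, and their eigenvalues are distinct. The products $\prod_i\phi_{j_i}(x_i)$ therefore form an orthogonal eigenbasis of $K$, with eigenvalues $\frac1N\sum_i\cos(\pi j_i/k)$. A nonconstant product has some $j_i\ne0$, so its eigenvalue has absolute value at most

$$
1-\frac{1-\cos(\pi/k)}{N}\le1-\frac1{Nk^2}.
$$

Thus (2) holds with $\lambda=1/(Nk^2)$. By Lemma 3.1 we may take $\theta=1/B$, and $u\le B\mu$. Every initial law is at most $k^Nu\le Bk^N\mu$. Lemma 3.2 now gives (3). Finally, $mR_{\max}=O(1)$ implies $B=O(1)$. $\square$

This completes the proof of Theorem D.3. From a uniform start, (3) gives $O(N^2\log 1/\epsilon)$ even on finer grids with $k=O(\sqrt N)$.

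Two stricter readings of "within $\epsilon$" also follow. For relative error $\epsilon$ at every grid point, replace $\epsilon$ by $\epsilon/(Bk^N)$. This suffices because each point has posterior mass at least $1/(Bk^N)$, and it does not change the order of the arbitrary-start bound.

To sample the posterior on the solid cube with no discretization error, tile the cube by $k^N$ equal cells. Propose a cell according to $K$, and then a uniform point in that cell. This symmetric proposal maps $g$ to $K\bar g$, where $\bar g$ is the function of cell averages. Averaging does not increase variance, so (2) and the uniform-start bound hold unchanged.

### 3.4 Extension to BICRL

BICRL samples a constraint vector $C\in\{0,1\}^N$ and a penalty $r_p$, which replaces the known nominal reward wherever a constraint is violated. As in the analysis of Papadimitriou et al. (2022), $r_p\in[-R_{\max},0]$, the prior is uniform and all rewards are bounded by $R_{\max}$. Both lemmas therefore apply.

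The algorithm repeats a *sweep* of $f_r\ge2$ Metropolis steps, where $f_r$ is a constant. Each of the first $f_r-1$ steps proposes to flip a uniformly chosen bit of $C$. The last proposes to add Gaussian noise of standard deviation $\sigma$ to $r_p$.

Their Corollary D.3.1 claims the bound of Theorem D.3 for this chain. Read literally, it is false. If the likelihood is constant, every flip is accepted, so from a fixed start the parity of $C$ is determined by the time. Appendix A.2 shows that a uniform start does not rescue the claim. Either of the following definitions of a *round* removes the obstruction.

* **(a)** Run a sweep, skipping each flip step independently with probability $1/2$.
* **(b)** If $f_r$ is even, run a whole sweep with probability $1/2$ and otherwise do nothing.

Under (b), $t$ rounds amount to running BICRL unmodified for a $\mathrm{Binomial}(t,1/2)$ number of sweeps. All of their experiments use an even $f_r$.

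**Corollary 3.3.1.** *Let $R_{\max}=O(1/N)$, $m=O(N)$ and $\sigma=\Omega(R_{\max})$, and put $\tau=N+\sigma/R_{\max}$. Under (a) or (b), BICRL is within $\epsilon$ of $\mu$ after $O(\tau\log 1/\epsilon)$ rounds from a uniform start, and after $O(\tau(N+\log 1/\epsilon))$ rounds from any start.*

If $\sigma$ is proportional to $R_{\max}$, or if $\sigma$ is fixed and $R_{\max}=\Theta(1/N)$, then $\tau=O(N)$ and we recover the rates of Theorem 3.3. Dependence on $\sigma/R_{\max}$ is unavoidable, since a penalty proposal lands in its interval with probability at most $R_{\max}/\sigma$.

*Proof.* Let $F$ and $G$ be the flip and penalty proposals. The kernel $M$ of one round preserves $\mu$, and Lemma 3.1 gives $M\ge B^{-f_r}K$, where

$$
K=\left(\frac{I+F}{2}\right)^{f_r-1}G\quad\text{in (a)},\qquad K=\frac{I+F^{f_r-1}G}{2}\quad\text{in (b)}.
$$

Let $U$ be the kernel that redraws $r_p$ uniformly, and put $\rho=R_{\max}/\sigma=O(1)$. Bounding the Gaussian density from below gives $G\ge\eta U$, where $\eta=\rho e^{-\rho^2/2}/\sqrt{2\pi}=\Theta(\rho)$. Hence $G=\eta U+(1-\eta)G'$ for a Markov kernel $G'$ preserving $u$. Like every such kernel, $G'$ has norm at most $1$ on $L^2(u)$.

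The operator $U$ is the orthogonal projection onto functions of $C$, and it commutes with $F$ and $G$. So the mean-zero functions split into two orthogonal invariant subspaces.

* On $\ker U$ we have $\|G\|\le1-\eta$, so $\|K\|\le1-\eta/2$.
* On mean-zero functions of $C$ we have $G=I$. The parities $(-1)^{\sum_{j\in J}C[j]}$ with $J\ne\emptyset$ are an orthogonal eigenbasis of $F$, with eigenvalues $z=1-2|J|/N$. The eigenvalues of $K$ are $((1+z)/2)^{f_r-1}$ in (a), and $(1+z^{f_r-1})/2$ with $f_r-1$ odd in (b). All lie in $[0,1-1/N]$.

Thus (2) holds with $\lambda=\min\{1/N,\eta/2\}=\Omega(1/\tau)$. Lemma 3.2 with $W=B$ proves the claim for a uniform start.

From an arbitrary start, first run $n=\lceil(2B/\eta)\log(2/\epsilon)\rceil$ rounds. Whatever the past, each round accepts a new penalty with probability at least $\eta/(2B)$. So the event $E$ that some new penalty is accepted has probability at least $1-\epsilon/2\ge1/2$. On $E$, the current penalty is one of at most $n$ Gaussian proposals, each of density at most $1/(2\sigma)$. Conditionally on $E$, the state therefore has law at most $n\rho2^Nu\le n\rho2^NB\mu$. Since $n\rho=O(\log 1/\epsilon)$, Lemma 3.2 brings this law within $\epsilon/2$ of $\mu$ in a further $O(\tau(N+\log 1/\epsilon))$ rounds. The total error is at most $\epsilon$. $\square$

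## 4 Conclusion

We derived rapid mixing for Bayesian IRL from a bound on the size of $Q^*$, one variance comparison and the spectrum of a walk on a path. The proof uses neither continuity nor concavity of the log-likelihood. It gives explicit constants and improves the dependence on $\epsilon$. It also applies to the alternating discrete and continuous updates of BICRL.

## 5 Limitations and Future Directions

The proof shows how strong the hypothesis $R_{\max}=O(1/N)$ is. When $B=O(1)$, rejection sampling is already efficient: accepting a draw from the prior with probability $|A|^m\mathcal L(R)/\sqrt B\in[1/B,1]$ yields an exact posterior sample after at most $B$ trials on average. Rescaling the rewards does not remove the hypothesis, because (1) depends only on $\beta R$, and a rescaling that preserves $\beta R$ also preserves $B$. Our constants grow exponentially in $\beta mR_{\max}/(1-\gamma)$, and for BICRL also in $f_r$. Useful guarantees for highly informative demonstrations will have to exploit more of the structure of the MDP.

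## A Appendix

These examples explain the form of our statements. The proofs above do not use them.

### A.1 Details for Section 3.2

**Dependence on $m$.** Let $\beta>0$ and $k\ge3$. Take two actions that lead from every state to $s_1$ and $s_2$ respectively, and demonstrate each action $m/2$ times. Their optimal values differ by $\gamma(R(s_1)-R(s_2))$, so

$$
\mathcal L(R)=\Big(2\cosh\tfrac{\beta\gamma}{2}\big(R(s_1)-R(s_2)\big)\Big)^{-m}.
$$

The set $\{R(s_1)=R(s_2)=0\}$ has posterior mass at most $1/k$. PolicyWalk leaves it with probability at most $\cosh(\beta\gamma\delta/2)^{-m}$ per step. With all else fixed, the mixing time therefore tends to infinity with $m$.

**Dependence on $k$.** If the likelihood is constant, PolicyWalk has kernel $K$. Start at a maximum of the eigenfunction $\phi_1(x_1)$. The error after $t$ steps is then at least $\frac12\big(1-(1-\cos(\pi/k))/N\big)^t$, so error $1/4$ requires $\Omega(Nk^2)$ steps.

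### A.2 Details for Section 3.4

Fix $N$ and $\beta>0$. Let every state be absorbing, with two actions of nominal rewards $\Delta\in[0,R_{\max}]$ and $0$. Demonstrate the first action once in each state. A constrained state contributes $1/2$ to (1), and a free state contributes $1/(1+e^{-\beta\Delta})$. Hence $\mathcal L\propto q^{\sum_jC[j]}$ with $q=(1+e^{-\beta\Delta})/2$.

The function

$$
\Phi(C)=\prod_{j=1}^N\left(C[j]-\frac{q}{1+q}\right)
$$

has posterior mean zero and satisfies $|\Phi|\le1$. A flip from $0$ to $1$ is accepted with probability $q$, and the reverse flip is always accepted. So each flip step multiplies $\mathbb E\Phi$ by $-q$, while penalty steps leave it unchanged. Under a uniform start, $\mathbb E\Phi\ge((1-q)/4)^N$. The error of unmodified BICRL after exactly $t$ steps is therefore at least $\frac12q^t((1-q)/4)^N$.

For every large $t$ we can choose $\Delta$ so that $q=1-1/(2t)$. The error is then at least $\frac14(8t)^{-N}$. A bound of $O(N^2\log 1/\epsilon)$ steps, with a constant independent of the MDP, would force error $e^{-\Omega(t/N^2)}$. This is a contradiction as $t\to\infty$.
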